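# Rounding Max-norm Relaxations of Clustering, Node by Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every symmetric matrix of bounded max-norm can be rounded to a 0–1 matrix that is a signed sum of clusters, with each node in a bounded number of clusters. The disagreement of every node grows by a factor of at most $1+\epsilon$. The rounding is deterministic, takes polynomial time and assumes nothing about the data. It rests on a stable form of the idempotent theorem for Schur multipliers, which we prove. A tighter relaxation removes the signs.

## 1 Introduction

Correlation clustering [1] fits a partition to a matrix $A$ of pairwise affinities without fixing the number of clusters. Jalali and Srebro [15] observed that the incidence matrix of a partition has max-norm one. They proposed minimizing the disagreement over the max-norm ball and studied when the optimum is a planted clustering. For fractional optima they used single linkage as a heuristic.

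This leaves open what a fractional optimum says about the data. The question is more pressing for balls of radius $\gamma>1$. These contain overlapping clusterings, Boolean combinations of several partitions, graphs of bounded degeneracy and 0–1 matrices of bounded rank, so one semidefinite program competes with all of these models at once. A small optimal value could, however, be an artifact of the relaxation.

We show that it never is. Every symmetric $K$ with $\|K\|_{\max}\le\gamma$ can be rounded to a 0–1 matrix

$$B=\sum_i\pm\mathbf 1_{C_i}\mathbf 1_{C_i}^T$$

in which each node lies in at most $L(\gamma,\epsilon)$ clusters $C_i$. The disagreement of *every node* under $B$ is at most $1+\epsilon$ times its disagreement under $K$ (Section 3.1). The bound $L$ does not depend on the number of nodes, the number or sizes of the clusters, or the noise. Section 4 outlines the method. Section 5 tightens the relaxation so that the output is an ordinary overlapping clustering. All proofs are in the appendices.

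### 1.1 Relationship to the Idempotent Theorem

The 0–1 matrices of finite max-norm are the idempotent Schur multipliers. Katavolos and Paulsen [17] asked whether each is a finite signed sum of *blocky* matrices, the rectangular analogues of clustering matrices. Hambardzumyan, Hatami and Hatami [14] showed that this is equivalent to a dimension-free bound for finite matrices. Goh and Hatami [12] obtained $2^{O(\gamma^7)}\log^2n$ terms, also when every entry is merely within $2^{-O(\gamma^2)}$ of an integer. Beke, Goh, Hatami, Jaffe and Naylor [2] recently answered the question affirmatively.

These results need all entries to be integral or very nearly so, and the solution of a relaxation has no such property. Our Theorem 2 applies to every real matrix of bounded max-norm. In each row and each column, the number of entries it fails to approximate is a small multiple of that line's distance from the integers. At distance zero it gives the theorem of [2], and we claim no novelty for that case.

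Our first step uses the induction on the norm, by subtracting averages of columns, that Goh and Hatami adapted from Green and Sanders [13]. We know [2] only through its statement, and that step may also overlap with its proof.

### 1.2 Other Clustering Guarantees

For partitions, the total disagreement is APX-hard to minimize [6], and recent algorithms reach ratios below $1.39$ [10]. Puleo and Milenkovic [21] introduced objectives based on the disagreements of individual nodes. Kalhan, Makarychev and Zhou [16] round the metric linear program with a loss of $5$ at each node, and the largest node disagreement can be approximated within $3+\epsilon$ [5].

Bonchi, Gionis and Ukkonen [4] introduced overlapping correlation clustering and gave local search heuristics. Bentert et al. [3] approximate a different overlapping objective, the number of vertex splits. We know of no earlier node-by-node guarantee for the max-norm ball or for overlapping clusterings. Our guarantees are bicriteria, since the output has more overlap than the model it competes with. They do not improve the ratios for partitions.

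## 2 Problem Setup

An affinity matrix is a symmetric $A\in[0,1]^{n\times n}$ with unit diagonal. The *disagreement of node $x$* under a real symmetric matrix $K$ is

$$D_x(K)=\sum_y\Big(A_{xy}|1-K_{xy}|+(1-A_{xy})|K_{xy}|\Big).$$

It is convex in $K$. We write $D(K)$ for the vector of these values. Their sum is the absolute objective $\|A-K\|_1$ of [15] when $A$ or $K$ is binary. It is the linear objective of [15] when $0\le K\le1$.

Recall that $\|K\|_{\max}\le\gamma$ if and only if $K_{xy}=\langle u_x,v_y\rangle$ for vectors with $\|u_x\|\le1$ and $\|v_y\|\le\gamma$. For $\gamma\ge1$ and $1\le p\le\infty$ we consider the convex program

$$\min_{K=K^T}\ \|D(K)\|_p\qquad\text{s.t.}\qquad\|K\|_{\max}\le\gamma.\tag{1}$$

A **signed clustering of overlap $L$** is a 0–1 matrix $\sum_i\pm\mathbf 1_{C_i}\mathbf 1_{C_i}^T$ in which each node belongs to $C_i$ for at most $L$ indices $i$. Its max-norm is at most $L$.

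Running times count arithmetic operations, with $\gamma$ and $\epsilon$ fixed and $K$ given with its factorization. We treat convex programs as solved exactly. The rounding applies to any feasible point, so an additive error in the optimal value carries over additively.

## 3 Rounding the Max-Norm Relaxation

### 3.1 Theoretical Guarantee

**Theorem 1.** *For every $\gamma\ge1$ and $\epsilon>0$ there are a constant $L$ and a deterministic polynomial-time algorithm with the following property. Given an affinity matrix $A$ and a symmetric $K$ with $\|K\|_{\max}\le\gamma$, it returns a signed clustering $B$ of overlap $L$ such that*

$$D_x(B)\le(1+\epsilon)D_x(K)\qquad\text{for every node }x.$$

**Remark 1:** Rounding a solution of (1) gives $\|D(B)\|_p\le(1+\epsilon)\|D(K^*)\|_p$ for every symmetric $K^*$ of max-norm at most $\gamma$. One can also prescribe a budget $b_x$ for each node. If some matrix in the ball meets all the budgets, then we find a signed clustering that meets all of them up to $1+\epsilon$.

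Theorem 1 follows from a structural result that does not involve $A$. Let $\rho(a)$ be the distance from $a$ to the nearest integer. A *line* is a row or a column, and the **defect** of a line of $K$ is the sum of $\rho$ over its entries.

Call a matrix $M$ **$L$-local** if each row $x$ and each column $y$ can be given sets $\Lambda_x$ and $\Lambda'_y$ of at most $L$ *tags* so that $M_{xy}$ depends only on $\Lambda_x\cap\Lambda'_y$. The total number of tags is unrestricted. A clustering matrix is $1$-local, with the clusters as tags.

**Theorem 2.** *For every $\gamma\ge1$ and $0<\epsilon\le1/2$ there is an $L$ with the following property. From any real matrix $K$ with $\|K\|_{\max}\le\gamma$ one can compute, deterministically and in polynomial time, an $L$-local matrix $M$ such that in every row and every column*

$$\#\{\text{entries with }|M_{xy}-K_{xy}|>\epsilon\}\ \le\ \epsilon\cdot(\text{defect of that line of }K).$$

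*If the bound is required for columns only, one can take $L=2^{O(\gamma^4)}\epsilon^{-O(1)}$.*

**Remark 2:** Our constants are very large. Treating rows and columns together costs one more exponential, and passing from tags to signed clusters costs another. The results describe what the relaxation certifies, and we do not propose them as practical algorithms.

### 3.2 Comparison to Random Projections

A constant number of random hyperplanes [11] approximates all but $\epsilon n^2$ entries of a matrix of bounded max-norm. That error is as large as the whole signal once there are $1/\epsilon$ clusters of equal size. Theorem 2 replaces $n^2$ by the defect, which is at most the value of the relaxation.

Some exceptional entries are unavoidable. Let $K_{xy}=2^{-\mathrm{dist}(x,y)}$ on the Hamming cube $\{0,1\}^d$. This matrix is positive semidefinite with unit diagonal, so its max-norm is one. Suppose an $L$-local matrix were within $1/10$ of it everywhere. Then the adjacency matrix of the cube would be $L$-local, and so would have bounded max-norm by Lemma 2(c) below. But its max-norm is at least its mean absolute eigenvalue, which is of order $\sqrt d$.

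### 3.3 Comparison to the Trace-Norm Relaxation

Theorem 1 fails for the trace-norm ball $\|K\|_*\le\gamma n$, even with an arbitrary factor in place of $1+\epsilon$. Take a symmetric Hadamard matrix of order $m\le n^{2/3}$, replace each $-1$ by $0$ and set the diagonal to one. Let $A$ be its direct sum with an identity matrix. Then $\|A\|_*\le n+m^{3/2}\le2n$, so the trace-norm relaxation with $\gamma=2$ has value zero. However, $\|A\|_{\max}\ge(\sqrt m-3)/2$. For large $m$, no signed clustering of bounded overlap has zero disagreement.

## 4 The Rounding Method

The algorithm has four steps.

1. **Integer part.** We split column vectors into shorter ones until each row sees only a bounded number of distinct pieces. A vector is only ever rewritten using vectors whose defect is no larger than its own. This keeps the error in each column proportional to its defect.
2. **Fractional part.** We approximate the remainder by subtracting means over sets of rows, serving the columns with the largest remainder first. This makes the constant of proportionality as small as we like.
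3. **Rows and columns together.** We run these steps once for columns and once for rows. Where the two answers differ, we decide between them by a peeling procedure. It stops quickly because a matrix of bounded max-norm contains no long triangular pattern.
4. **Thresholding.** Each node chooses a shift, and the threshold for a pair is determined by the sum of its two shifts. Local search finds shifts under which no node does noticeably worse than with a random threshold.

## 5 Tighter Relaxations

An **overlapping clustering of overlap $t$** places each node in at least one and at most $t$ clusters. Its matrix has $K_{xy}=1$ if $x$ and $y$ share a cluster, and $K_{xy}=0$ otherwise [4]. To obtain an output of this form we add constraints to (1).

Let $\mathcal R_{t,m}$ be the set of symmetric $K\in[0,1]^{n\times n}$ with unit diagonal such that:

- $\|K\|_{\max}\le2^t$;
- $K\le G\le tK$ entrywise for some $G\succeq0$;
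- for all nodes $x_1,\dots,x_m,y_1,\dots,y_m$, not necessarily distinct,

$$\sum_i(1-K_{x_iy_i})\le4^t+\sum_{j<i}(1-K_{x_iy_j}).\tag{2}$$

For fixed $t$ and $m$ this is a semidefinite system of polynomial size.

**Lemma 1.** *The set $\mathcal R_{t,m}$ is convex and contains the matrix of every overlapping clustering of overlap $t$.*

**Theorem 3.** *For every $t\ge1$ and $0<\epsilon\le1$ there are $m=O(4^t/\epsilon)$, a constant $L$ and a deterministic polynomial-time algorithm with the following property. Given $A$ and $K\in\mathcal R_{t,m}$, it returns an overlapping clustering of overlap $L$ whose matrix $\widehat B$ satisfies $D_x(\widehat B)\le(1+\epsilon)D_x(K)$ for every node $x$.*

Remark 1 therefore holds without signs when the comparison is with overlapping clusterings of overlap $t$. This includes the min-max objective and arbitrary node budgets. Some increase in overlap is necessary unless P = NP, since the case $t=1$, $p=1$ is APX-hard [6].

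## References

[1] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[2] Beke, Goh, Hatami, Jaffe, Naylor. Preprint on idempotent Schur multipliers, 2026, as cited in [19].

[3] M. Bentert, A. Crane, P. G. Drange, F. Reidl, B. D. Sullivan. Correlation clustering with vertex splitting. arXiv:2402.10335.

[4] F. Bonchi, A. Gionis, A. Ukkonen. Overlapping correlation clustering. *Knowl. Inf. Syst.*, 2013.

[5] N. Cao, S. Roche, H.-H. Su. Min-max correlation clustering via neighborhood similarity. *ESA*, 2025.

[6] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 2005.

[7] G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.

[8] P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.

[9] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

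[10] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.

[11] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[12] M. K. Goh, H. Hatami. Block complexity and idempotent Schur multipliers. arXiv:2506.21752.

[13] B. Green, T. Sanders. Boolean functions with small spectral norm. *Geom. Funct. Anal.*, 2008.

[14] L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 2023.

[15] A. Jalali, N. Srebro. Clustering using max-norm constrained optimization. arXiv:1202.5598.

[16] S. Kalhan, K. Makarychev, T. Zhou. Correlation clustering with local objectives. *NeurIPS*, 2019.

[17] A. Katavolos, V. Paulsen. On the ranges of bimodule projections. *Canad. Math. Bull.*, 2005.

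[18] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[19] R. H. Levene. A half-line of Schur idempotent norms. arXiv:2611.08419.

[20] L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1966.

[21] G. J. Puleo, O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. arXiv:1506.08189.

[22] S. Wagon. A bound on the chromatic number of graphs without certain induced subgraphs. *J. Combin. Theory B*, 1980.

## A Proof of Lemma 1

The constraints are jointly convex in $(K,G)$. Given an overlapping clustering, let $\Lambda_x$ be the set of clusters containing $x$. By inclusion–exclusion,

$$K_{xy}=\sum_{\Gamma\ne\emptyset}(-1)^{|\Gamma|+1}\,\mathbf 1[\Gamma\subseteq\Lambda_x]\,\mathbf 1[\Gamma\subseteq\Lambda_y],$$

so $\|K\|_{\max}\le2^t$. The Gram matrix $G_{xy}=|\Lambda_x\cap\Lambda_y|$ satisfies $K\le G\le tK$.

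For (2) we use the skew Bollobás theorem [8]: if sets $S_i,T_i$ ($i\le h$) of size at most $t$ satisfy $S_i\cap T_i=\emptyset$, and $S_i\cap T_j\ne\emptyset$ for $j<i$, then $h\le\binom{2t}t$. Hence at most $4^t$ indices $i$ have both $K_{x_iy_i}=0$ and $K_{x_iy_j}=1$ for all $j<i$. Every other index with $K_{x_iy_i}=0$ contributes at least one to the sum on the right of (2). ∎

## B Proof of Theorem 2

We carry out the first three steps of Section 4 in turn.

### B.1 Notation

"Bounded" means bounded in terms of the fixed parameters, independently of the matrices and their size. We write $\Phi_y$ for the defect of column $y$, and $\bar K(X,Y)$ for the mean of $K$ on a nonempty rectangle $X\times Y$.

Given tag sets and a set $\Gamma$ of tags, put $X_\Gamma=\{x:\Gamma\subseteq\Lambda_x\}$ and $Y_\Gamma=\{y:\Gamma\subseteq\Lambda'_y\}$. An entry of $X_\Gamma\times Y_\Gamma$ is **generic** for $\Gamma$ if $\Lambda_x\cap\Lambda'_y=\Gamma$. Each entry is generic for exactly one $\Gamma$, and each line meets at most $2^L$ of these rectangles. When working inside $X_\Gamma\times Y_\Gamma$ we delete $\Gamma$ from all tag sets, so that the generic entries are those with disjoint tag sets.

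**Lemma 2.**

*(a) An entrywise function of an $L_1$-local and an $L_2$-local matrix is $(L_1+L_2)$-local.*

*(b) If $P,Q$ are integer matrices whose rows have $\ell_1$ norm at most $L$, then $PQ^T$ is $2L^2$-local and has max-norm at most $L^2$.*

*(c) A symmetric $L$-local 0–1 matrix $B$ is a signed clustering of overlap $4\cdot9^L$.*

*Proof.* For (a), take the disjoint union of the tags.

For (b), use tags $(j,p,q)$ with integers $1\le|p|,|q|\le L$. Row $x$ holds those with $p=P_{xj}$, and column $y$ holds those with $q=Q_{yj}$. The entry is the sum of $pq$ over the common tags. The max-norm bound is immediate.

For (c), write $B_{xy}=g(\Lambda_x\cap\Lambda'_y)$, where $g$ takes values in $\{0,1\}$. Möbius inversion gives integers $c_\Gamma$ with $|c_\Gamma|\le2^{|\Gamma|}$ and $B=\sum_\Gamma c_\Gamma\mathbf 1_{X_\Gamma}\mathbf 1_{Y_\Gamma}^T$. Taking the entrywise product with the transpose,

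$$B=B\circ B^T=\sum_{\Gamma,\Gamma'}c_\Gamma c_{\Gamma'}\,\mathbf 1_{X_\Gamma\cap Y_{\Gamma'}}\mathbf 1_{X_{\Gamma'}\cap Y_\Gamma}^T.$$

The terms with $\Gamma=\Gamma'$ are multiples of matrices $J_C=\mathbf 1_C\mathbf 1_C^T$. The others pair up with their transposes, and

$$\mathbf 1_R\mathbf 1_S^T+\mathbf 1_S\mathbf 1_R^T=J_{R\cup S}+J_{R\cap S}-J_{R\setminus S}-J_{S\setminus R}.$$

For each $x$, the sum of $|c_\Gamma c_{\Gamma'}|$ over $\Gamma\subseteq\Lambda_x$ and $\Gamma'\subseteq\Lambda'_x$ is at most $9^L$. ∎

The next lemma is the classical lower bound for triangular truncation [18].

**Lemma 3.** *Let $\|K\|_{\max}\le\gamma$ and $\mu>0$. If nonempty sets $X_i,Y_i$ satisfy $\bar K(X_i,Y_j)-\bar K(X_j,Y_i)\ge\mu$ for all $1\le j<i\le h$, then $h\le e^{1+\pi\gamma/\mu}$.*

*Proof.* Averaging the factor vectors shows that $H_{ij}=\bar K(X_i,Y_j)$ has max-norm at most $\gamma$, and hence trace-norm at most $\gamma h$. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has spectral norm at most $\pi$. Therefore

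$$\pi\gamma h\ge\sum_{j<i}\frac{H_{ij}-H_{ji}}{i-j}\ge\mu\sum_{d=1}^{h-1}\frac{h-d}d\ge\mu h(\ln h-1).\qquad∎$$

### B.2 The Integer Part

**Lemma 4.** *If $\|K\|_{\max}\le\gamma$, one can find $Z=PQ^T$, where $P,Q$ are integer matrices with rows of $\ell_1$ norm $2^{O(\gamma^4)}$, such that $\sum_x|Z_{xy}-K_{xy}|\le2^{O(\gamma^2)}\Phi_y$ for every column $y$.*

*Proof.* Write $K_{xy}=\langle u_x,v_y\rangle$ with $\|u_x\|\le1$ and $\|v_y\|\le\gamma$. For any vector $v$ put $v(x)=\langle u_x,v\rangle$, and let $[v](x)$ be a nearest integer to $v(x)$. Set

$$J=\lceil16\gamma^2\rceil,\qquad\tau_j=\tfrac18\,5^{\,j-J},\qquad\beta=\frac{\tau_0}{6\gamma},\qquad N=\beta^{-32\gamma^2}=2^{O(\gamma^4)}.$$

For $0\le j\le J$ define $e_j(v)=\sum_x\big(\rho(v(x))-\tau_j\big)_+$. We use two rounding inequalities:

$$\big\|[a+b]-[a]-[b]\big\|_1\le4e_j(a)+4e_j(b),\tag{3}$$

$$\big\|[a]-[b]\big\|_1\le4e_j(a)+4e_j(b)\qquad\text{if }\|a-b\|\le\tfrac12.\tag{4}$$

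In both, coordinate $x$ on the left is an integer of absolute value at most $3/2$, and it vanishes unless $\rho(a(x))+\rho(b(x))\ge1/2$. In that case $x$ contributes at least one to the right side, because $\tau_j\le1/8$.

*Concentrated subsets.* We claim that any set of more than $N$ vectors of norm at most $\gamma$ has a subset $S$ with $|S|\ge2$ whose mean $c$ satisfies:

- (i) $\langle w-c,c\rangle\ge-1/64$ for all $w\in S$;
- (ii) for each row $x$ and each sign, fewer than $\beta|S|$ members $w$ have $\pm(w(x)-c(x))>1/4$.

Start from the whole set. If (i) fails for $w$, delete $w$. With $s=|S|$, the new mean is $c'=c-(w-c)/(s-1)$, so

$$\|c'\|^2-\|c\|^2\ge\frac1{32(s-1)}\ge\frac1{32}\ln\frac s{s-1}.$$

If (i) holds and (ii) fails, keep only the members that witness the failure. Their mean $c'$ satisfies

$$\|c'\|^2-\|c\|^2=2\langle c'-c,c\rangle+\|c'-c\|^2\ge-\tfrac1{32}+\tfrac1{16}=\tfrac1{32}.$$

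In either case $\ln|S|$ drops by at most $32\ln(1/\beta)$ times the increase in $\|c\|^2$. Since $\|c\|^2\le\gamma^2$, the set shrinks by a total factor of at most $N$. This proves the claim.

The mean of such a set is nearly integral wherever its members are. Indeed, let $k=[c](x)$. If $|w(x)-c(x)|\le1/4$, then $|w(x)-k|\le3/4$, and so $|w(x)-k|\le3\rho(w(x))$. The other members form a fraction at most $2\beta$ and have $|w(x)-k|\le3\gamma$. Averaging gives

$$\rho(c(x))\le\frac3{|S|}\sum_{w\in S}\rho(w(x))+\tau_0.\tag{5}$$

*The decomposition.* We build lists $V_0,V_1,\dots$ with $\|v\|^2\le\gamma^2-j/16$ for $v\in V_j$. The list $V_0$ consists of the vectors $v_y$.

Scan $V_j$ in increasing order of $e_j$. If $v$ is within distance $1/2$ of an earlier *active* vector $v'$, call $v$ a *copy* of $v'$. Otherwise make $v$ active.

Then repeat the following while some row $x$ and some sign have more than $N$ active vectors with $\pm v(x)\ge1/2$. Find a concentrated subset $S$ of these vectors, with mean $c$. Take the $v\in S$ with the **largest** $e_j(v)$ and *split* it: deactivate $v$, and put $c$ and $v-c$ into $V_{j+1}$. The vectors still active when this loop ends are called *atoms*.

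We check the norm bound. The members of $S$ are more than $1/2$ apart and $|S|\ge2$, so

$$\|c\|^2=\frac1{|S|}\sum_w\|w\|^2-\frac1{2|S|^2}\sum_{w,w'}\|w-w'\|^2\le\gamma^2-\frac{j+1}{16}.$$

Also $\|c\|\ge|c(x)|\ge1/2$, and so (i) gives

$$\|v-c\|^2=\|v\|^2-\|c\|^2-2\langle v-c,c\rangle\le\|v\|^2-\tfrac14+\tfrac1{32}.$$

Since every such $c$ is nonzero, $V_J$ is empty.

By (5) and the choice of $v$, we have $\sum_x(\rho(c(x))-4\tau_j)_+\le3e_j(v)$. As $\rho$ is subadditive and $\tau_{j+1}=5\tau_j$, it follows that

$$e_{j+1}(c)\le3e_j(v),\qquad e_{j+1}(v-c)\le4e_j(v).\tag{6}$$

*The integer matrix.* Define $z(v)=[v]$ for an atom, $z(v)=z(c)+z(v-c)$ for a split vector, and $z(v)=z(v')$ for a copy. We claim that

$$\|z(v)-[v]\|_1\le C_j\,e_j(v)\quad\text{on }V_j,\qquad\text{where }C_J=0,\quad C_j=7C_{j+1}+36.$$

Use downward induction on $j$. An atom has no error. By (3) and (6), a split vector has error at most $(7C_{j+1}+28)e_j(v)$. A copy has $e_j(v')\le e_j(v)$, and (4) adds at most $8e_j(v)$ to the error of $v'$.

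Let column $y$ of $Z$ be $z(v_y)$. Its $\ell_1$ distance from column $y$ of $K$ is at most $(C_0+1)\Phi_y$, and $C_0\le6\cdot7^J$. Each column is a sum of at most $2^J$ vectors $[v]$ with $v$ an atom. Each row $x$ has $[v](x)\ne0$ for at most $2NJ$ atoms, and $|[v](x)|\le2\gamma$. This is the required factorization. Finally $|V_j|\le2^j|V_0|$, so the construction takes polynomial time. ∎

### B.3 The Fractional Part

The next lemma is an energy argument in the spirit of [9]. Its error is measured against each column's own mass.

**Lemma 5.** *Let $\|R\|_{\max}\le1$, $0<\alpha\le1/2$ and $d_y=\sum_xR_{xy}^2$. One can find an $\alpha^{-O(1)}$-local matrix $\widetilde R$ such that each column $y$ has at most $\alpha d_y$ entries with $|\widetilde R_{xy}-R_{xy}|>\alpha$.*

*Proof.* Write $R_{xy}=\langle u_x,v_y\rangle$ with vectors of norm at most one. We maintain residuals $w_x$, initially $u_x$, whose norms never increase. Columns with $d_y=0$ are set to zero. The others are processed in decreasing order of $d_y$.

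While more than $\alpha d_y$ rows have $|\langle w_x,v_y\rangle|>\alpha/2$, do the following. Let $S$ be the set of those rows with the more common sign, and let $c$ be their mean residual. Then $|S|>\alpha d_y/2$ and $\|c\|\ge\alpha/2$. As long as some $x\in S$ has $\langle w_x,c\rangle<\frac34\|c\|^2$, delete it and recompute $c$. A deletion from a set of size $s$ multiplies $\|c\|$ by at least

$$1+\frac1{4(s-1)}\ge\Big(\frac s{s-1}\Big)^{1/4}.$$

So neither $\|c\|$ nor $|S|\,\|c\|^4$ decreases. Since $\|c\|\le1$, the final set has $|S|\ge\alpha^5d_y/32$. Record $S$ as a *cell* with center $c_S=c$, and subtract $c$ from $w_x$ for all $x\in S$.

For each $x\in S$ this lowers $\|w_x\|^2$ by at least $\|c\|^2/2\ge\alpha^2/8$. Thus every row lies in at most $8/\alpha^2$ cells over the whole run, and the procedure terminates.

Consider the moment when column $y$ is finished, and let $\mathcal S_y$ be the list of all cells recorded so far. Then

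$$R_{xy}=\sum_{S\in\mathcal S_y,\ S\ni x}\langle c_S,v_y\rangle+\langle w_x,v_y\rangle,$$

and the last term exceeds $\alpha/2$ in absolute value for at most $\alpha d_y$ rows.

Recording a cell $S$ lowers $\sum_x\langle w_x,v_y\rangle^2$ by exactly $|S|\langle c_S,v_y\rangle^2$, and this sum starts at $d_y$. By the order of processing, every cell in $\mathcal S_y$ has size at least $\alpha^5d_y/32$. Hence

$$\sum_{S\in\mathcal S_y}\langle c_S,v_y\rangle^2\le32\alpha^{-5}.$$

Put $\sigma=\alpha^3/16$. For $S\in\mathcal S_y$, round $\langle c_S,v_y\rangle/\sigma$ toward zero to an integer $Q_{yS}$. For later cells put $Q_{yS}=0$. Define $\widetilde R_{xy}=\sigma\sum_{S\ni x}Q_{yS}$. The rounding changes each entry by at most $8\sigma/\alpha^2=\alpha/2$. Moreover $\sum_S|Q_{yS}|\le\sum_SQ_{yS}^2\le2^{13}\alpha^{-11}$, so Lemma 2(b) applies. ∎

We can now prove the column version of Theorem 2. Take $Z$ from Lemma 4. Choose $\gamma_1=2^{O(\gamma^4)}$, at least one, so that $R=(K-Z)/\gamma_1$ satisfies $\|R\|_{\max}\le1$ and $\sum_x|R_{xy}|\le\Phi_y$. Then $d_y\le\Phi_y$. Apply Lemma 5 with $\alpha=\epsilon/\gamma_1$ and put $M=Z+\gamma_1\widetilde R$. This matrix is $2^{O(\gamma^4)}\epsilon^{-O(1)}$-local, and column $y$ has at most $\epsilon\Phi_y$ entries with error above $\epsilon$.

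### B.4 Rows and Columns Together

Now put $\sigma=\epsilon/6$ and $\beta=\sigma/(4\gamma)$. Apply the column version, with parameter $\epsilon\beta\le\sigma$, to $K$ and to $K^T$. Clip the results to $[-\gamma,\gamma]$. We obtain local matrices $M^c$ and $M^r$ such that:

- $E^c=\{|M^c-K|>\sigma\}$ meets each column in at most $\epsilon\beta$ times its defect;
- $E^r=\{|M^r-K|>\sigma\}$ meets each row in at most $\epsilon\beta$ times its defect.

Use one system of tag sets, of size at most $L_0$, for both matrices. Fix a set $\Gamma$ that has generic entries. On these entries $M^r$ is a constant $a$ and $M^c$ is a constant $b$.

**Lemma 6.** *If $|a-b|>5\sigma$, then $X_\Gamma\times Y_\Gamma$ can be partitioned into a bounded number of rectangles, each of one of three types:*

- *type 0: it has no generic entry;*
- *type R: in each of its rows, at least a fraction $\beta$ of the entries are generic and lie in $E^r$;*
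- *type C: in each of its columns, at least a fraction $\beta$ of the entries are generic and lie in $E^c$.*

*Proof.* We prove this for every subrectangle, by induction on the largest size of a row tag set plus the largest size of a column tag set.

A *row step* on $X\times Y$ works as follows. Call a tag *heavy* if more than a fraction $\beta/L_0$ of $Y$ holds it. There are at most $L_0^2/\beta$ heavy tags. Assign each row that holds a heavy tag to one such tag $\lambda$. The rows assigned to $\lambda$ form a rectangle of type 0 with the columns that hold $\lambda$. Against the other columns, $\lambda$ can be deleted from these rows without changing which entries are generic, and the induction hypothesis applies.

Among the unassigned rows, those with at least $\beta|Y|$ generic entries in $E^r$ form a rectangle of type R with $Y$. The remaining rows *survive*. A surviving row $x$ has at most $\beta|Y|$ non-generic entries, and fewer than $\beta|Y|$ generic entries in $E^r$. Therefore

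$$|\bar K(\{x\},Y)-a|\le\sigma+2\beta\cdot2\gamma=2\sigma.$$

A *column step* is defined symmetrically, with $E^c$ and $b$.

Starting from $X_0\times Y_0$, let $X_i$ be the survivors of a row step on $X_{i-1}\times Y_{i-1}$. Let $Y_i$ be the survivors of a column step on $X_i\times Y_{i-1}$. Stop when one of these sets is empty. The sets are nested, so until then we have, for $1\le j<i$,

$$|\bar K(X_i,Y_j)-a|\le2\sigma,\qquad|\bar K(X_j,Y_i)-b|\le2\sigma.$$

Lemma 3, applied to $K$ or $-K$ with $\mu=\sigma$, shows that we stop within $h=e^{O(\gamma/\sigma)}$ rounds. The induction has depth at most $2L_0$, and it is not invoked when there are no tags. The number of rectangles is thus $O(hL_0^2/\beta)^{2L_0+1}$. ∎

We define $M$ on the generic entries of each $\Gamma$. If $|a-b|\le5\sigma$, put $M=a$. Otherwise put $M=b$ in rectangles of type R and $M=a$ in rectangles of type C. Adding one tag for each rectangle shows that $M$ is $L$-local with $L=\exp\big(2^{O(\gamma^4)}\epsilon^{-O(1)}\big)$.

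Consider the entries of row $x$ with $|M-K|>\epsilon=6\sigma$. Those with $M=a$ lie in $E^r$. The others are generic entries of rectangles of type R. In each such rectangle they number at most $1/\beta$ times the generic entries of row $x$ that lie in $E^r$. Each entry is generic for only one $\Gamma$, so no entry of $E^r$ is counted twice. The total is at most $1/\beta$ times the size of $E^r$ in row $x$, and hence at most $\epsilon$ times the defect of the row.

The argument for columns is symmetric. We need only add that when $|a-b|\le5\sigma$, an error above $6\sigma$ forces $|b-K|>\sigma$, so the entry lies in $E^c$. This proves Theorem 2. ∎

## C Proof of Theorem 1

It suffices to obtain the factor $1+9\epsilon$ when $\epsilon=1/(q+3)$ for an odd integer $q\ge3$. Write $\Delta_x=D_x(K)$. Each term of $D_x(K)$ is at least $\min(|K_{xy}|,|1-K_{xy}|)$, so row $x$ and column $x$ have defect at most $\Delta_x$.

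Take $M$ from Theorem 2 and replace it by $(M+M^T)/2$, which is again local. The set $\mathcal E=\{|M-K|>\epsilon\}$ is symmetric and has at most $2\epsilon\Delta_x$ entries in row $x$.

Let $\theta_j=(j+2)\epsilon$ for $0\le j<q$. These thresholds run from $2\epsilon$ to $1-2\epsilon$. Give each node a shift $s_x\in\mathbb Z_q$ and put

$$B_{xy}=\mathbf 1\big[M_{xy}>\theta_{(s_x+s_y)\bmod q}\big].$$

Fix all shifts except $s_x$, and choose $s_x$ uniformly. The threshold of each entry of row $x$ is then uniform. This includes the diagonal entry, because $q$ is odd. For $(x,y)\notin\mathcal E$, at most $|K_{xy}|/\epsilon$ thresholds give $B_{xy}=1$, and at most $|1-K_{xy}|/\epsilon$ give $B_{xy}=0$. An entry of $\mathcal E$ costs at most one. Since $q\epsilon=1-3\epsilon$,

$$\mathbb E_{s_x}D_x(B)\le\Big(\frac1{1-3\epsilon}+2\epsilon\Big)\Delta_x\le(1+8\epsilon)\Delta_x.\tag{7}$$

Start from arbitrary shifts. While some node has $D_x(B)>(1+9\epsilon)\Delta_x$, move it to its best shift. By (7), this lowers the total cost of all unordered pairs, diagonal included, by more than $\epsilon\Delta_x$.

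A node with $\Delta_x<\epsilon$ never moves. Its row has no entry in $\mathcal E$, and each $K_{xy}$ is at distance less than $\epsilon$ from $0$ or $1$. So its row of $B$ does not depend on the shifts, and (7) bounds $D_x(B)$ itself. Every move therefore gains at least $\epsilon^2$, and there are at most $n^2/\epsilon^2$ moves.

The matrix of values $(s_x+s_y)\bmod q$ is $q$-local: give row $x$ the tags $(s_x,j)$ and column $y$ the tags $(j,s_y)$, for all $j$. By Lemma 2(a) and (c), $B$ is a signed clustering of bounded overlap. ∎

For the next proof we record that $B$ is symmetric and local, and that outside $\mathcal E$,

$$B_{xy}=1\ \Rightarrow\ K_{xy}>\epsilon,\qquad\qquad B_{xy}=0\ \Rightarrow\ K_{xy}\le1-\epsilon.\tag{8}$$

## D Proof of Theorem 3

Take $\epsilon$, $\Delta_x$, $B$ and $\mathcal E$ as in Appendix C, with $\gamma=2^t$, and let $B$ be $L_1$-local. We construct an overlapping clustering of bounded overlap that differs from $B$ in at most $6\epsilon\Delta_x$ off-diagonal entries of each row $x$. Its diagonal costs nothing, so this gives the factor $1+15\epsilon$. Rescaling $\epsilon$ then proves the theorem.

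Put $m=2\cdot4^t/\epsilon$ and $\eta=\epsilon/m$. A *ladder* is a sequence of pairs $(x_i,y_i)$ with $K_{x_iy_i}\le1-\epsilon$ and with $K_{x_iy_j}\ge1-\eta$ for $j<i$. This is a real-valued form of the semi-ladders of [7]. There is no ladder of length $m$: the left side of (2) would be at least $m\epsilon=2\cdot4^t$, and the right side would be less than $4^t+m^2\eta/2=2\cdot4^t$.

### D.1 Covering by Rectangles

Fix a set $\Gamma$ whose generic entries exist and have $B=1$. Inside $X_\Gamma\times Y_\Gamma$, a *hole* is a non-generic entry with $K\le1-\epsilon$. Let $f(y)$ be the number of generic entries of column $y$ with $K<1-\eta$. The *trace* of a line on a set of tags is the subset that the line holds.

**Lemma 7.** *For each fixed $\delta>0$, the generic entries can be covered by a bounded number of subrectangles whose union has at most $\delta f(y)$ holes in each column $y$.*

*Proof.* Process a subrectangle $X\times Y$ recursively. Let $Y'$ be the set of its columns that contain a hole. Keep $X\times(Y\setminus Y')$, and stop if $Y'$ is empty.

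Otherwise choose a hole $(x^*,y^*)$ with $f(y^*)$ as small as possible. Let $W$ be the set of $x\in X$ for which $(x,y^*)$ is generic and $K_{xy^*}<1-\eta$. Set $W\times Y'$ aside, and note that $|W|\le f(y)$ for all $y\in Y'$. Split $X\setminus W$ and $Y'$ by their traces on $\Lambda'_{y^*}$. Discard the subrectangles whose row trace and column trace intersect, since they have no generic entry. Recurse on the others, of which there are at most $4^{L_1}$.

To bound the depth, take a chain of calls with chosen holes $(x_1,y_1),\dots,(x_h,y_h)$. For $j<h$, let $T_j\subseteq\Lambda'_{y_j}$ be the trace of the rows passed to call $j+1$. All later rows contain $T_j$, and all later columns avoid it. So the $T_j$ are disjoint subsets of $\Lambda_{x_h}$, and at most $L_1$ of them are nonempty. If $T_j$ is empty, then later rows are generic with $y_j$ and were not set aside, so $K_{x_iy_j}\ge1-\eta$ for $i>j$. These indices $j$, together with $h$, give a ladder. Hence $h<m+L_1$, and the number of calls is at most some $N_0=N_0(m,L_1)$.

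It remains to treat each rectangle $W\times Y'$ that was set aside. Call a tag heavy if more than a fraction $\delta/(L_1N_0)$ of $W$ holds it. There are boundedly many heavy tags. Split $W$ and $Y'$ by their traces on the heavy tags, and keep the subrectangles with disjoint traces. This keeps all generic entries. In column $y$ it keeps at most $\delta|W|/N_0\le\delta f(y)/N_0$ non-generic ones. Summing over the calls proves the lemma. ∎

Apply Lemma 7 with $\delta=\epsilon\eta/2$. Apply it again with rows and columns exchanged, which is allowed because $K$ is symmetric. Take the pairwise intersections of the two families, and do this for every $\Gamma$ as above.

By (8), row $x$ has at most $2\epsilon\Delta_x+\Delta_x/\eta\le2\Delta_x/\eta$ entries with $B=1$ and $K<1-\eta$, and so does column $x$. We therefore obtain a family of rectangles such that:

- it covers every entry with $B=1$;
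- it covers at most $\epsilon\Delta_x$ holes in row $x$, and at most $\epsilon\Delta_x$ in column $x$;
- each node belongs to at most a bounded number $N_1$ of *sides*, meaning row sets or column sets of these rectangles.

### D.2 Anchoring the Sides

Let $\kappa=\epsilon/(24N_1)$. Call a set $Y$ of nodes *anchored* if some nonempty set $X$ has $\bar K(X,\{y\})\ge\kappa$ for all $y\in Y$. Subsets of anchored sets are anchored.

For each rectangle $X_0\times Y_0$ of the family, define

$$Y_{i+1}=\{y\in Y_i:\bar K(X_i,\{y\})<\kappa\},\qquad X_{i+1}=\{x\in X_i:\bar K(\{x\},Y_{i+1})\ge2\kappa\},$$

stopping when a set is empty. For $1\le j<i$ we have $\bar K(X_i,Y_j)\ge2\kappa$ and $\bar K(X_j,Y_i)<\kappa$. So by Lemma 3 the number of rounds is bounded. Keep the rectangles $X_i\times(Y_i\setminus Y_{i+1})$, whose column sets are anchored. *Drop* the rectangles $(X_i\setminus X_{i+1})\times Y_{i+1}$.

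In any line, the dropped entries lie in a subset $S$ of that line of $X_0\times Y_0$ on which $K$ has mean below $2\kappa$. For a row in $X_i\setminus X_{i+1}$, take the columns $Y_{i+1}$. A column with a dropped entry lies in $Y_1$, and we take all of $X_0$.

At most $(2\kappa/\epsilon)|S|\le|S|/2$ entries of $S$ have $K>\epsilon$. By (8), each of the others is a covered hole or lies in $\mathcal E$. If the line belongs to node $x$, it follows that $|S|\le6\epsilon\Delta_x$. So at most $12\kappa\Delta_x$ dropped entries of the line have $K>\epsilon$.

Repeat the construction on $X_0\times Y_0$ with rows and columns exchanged, and take the pairwise intersections of the two kept families. All sides are now anchored, and each node belongs to at most a bounded number $N_2$ of them. In total, row $x$ has lost at most $24\kappa N_1\Delta_x=\epsilon\Delta_x$ entries with $K>\epsilon$.

### D.3 Forming the Clusters

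Let $\zeta=\kappa^2/(2t^2)$, and let $\varphi(x)$ be the number of nodes $y$ with $\zeta<K_{xy}<1-\eta$. Then $\varphi(x)\le\Delta_x/\min(\zeta,\eta)$. The next lemma is a noise-tolerant version of a coloring argument of Wagon [22].

**Lemma 8.** *An anchored set can be partitioned into a bounded number of parts so that each node $x$ has at most $\varphi(x)$ nodes $y$ in its own part with $K_{xy}<1-\eta$.*

*Proof.* Call two nodes *far* if $K_{xy}\le\zeta$. Let $g_x$ be Gram vectors of the matrix $G$ in the definition of $\mathcal R_{t,m}$, so that $\|g_x\|^2\le t$. Let $\bar g$ be their mean over the anchoring set. If $y_1,\dots,y_h$ are pairwise far nodes of the anchored set, then

$$h^2\kappa^2\le\Big\langle\bar g,\sum_ig_{y_i}\Big\rangle^2\le t\,(th+t\zeta h^2).$$

Hence $h\le1/\zeta$.

Process a subset $Y$ recursively. If it contains no far pair, make it a part. Otherwise choose a far pair $(x^*,y^*)$ in $Y$ with $\varphi(y^*)$ as small as possible. Make $W=\{x\in Y:\zeta<K_{xy^*}<1-\eta\}$ a part. Recurse on $\{x\in Y:K_{xy^*}\le\zeta\}$ and on $\{x\in Y:K_{xy^*}\ge1-\eta\}$.

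Along a chain of calls, the nodes $y^*$ at which the first branch is taken are pairwise far. The pairs $(x^*,y^*)$ at which the second branch is taken form a ladder. So the depth is at most $m+1/\zeta$.

If $x$ has no far node in its own part, the bound holds by the definition of $\varphi$. Otherwise its part is some $W$, and $x$ was a candidate for $y^*$ in that call. Then $|W|\le\varphi(y^*)\le\varphi(x)$. ∎

Partition every side by Lemma 8. Form a graph by joining $x$ and $y$ if they share a part of some side and $K_{xy}<1-\eta$. The degree of $x$ is at most $N_2\Delta_x/\min(\zeta,\eta)$.

Color the nodes with $k=\lceil N_2/(\epsilon\min(\zeta,\eta))\rceil$ colors so that each node shares its color with at most a fraction $1/k$ of its neighbors [20]. Such a coloring is found by repeatedly giving a violating node the color least common among its neighbors, which lowers the number of monochromatic edges. Node $x$ then has at most $\epsilon\Delta_x$ monochromatic edges. Refine all parts by color.

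For each kept rectangle, output the cluster $P\cup P'$ for every refined part $P$ of its row set and every refined part $P'$ of its column set. Add a singleton for each node that lies in no cluster. Each node belongs to boundedly many sides, and each side has boundedly many parts, so the overlap is bounded. Let $\widehat B$ be the resulting matrix.

Fix $x$ and count the $y\ne x$ with $\widehat B_{xy}\ne B_{xy}$. At most $2\epsilon\Delta_x$ of these entries lie in $\mathcal E$. For the others we use (8).

- If $B_{xy}=1$, then $K_{xy}>\epsilon$ and the entry was dropped in Section D.2. There are at most $\epsilon\Delta_x$ such $y$.
- If $B_{xy}=0$, then $K_{xy}\le1-\epsilon<1-\eta$. Either $(x,y)$ or $(y,x)$ is a covered hole, or $xy$ is a monochromatic edge. There are at most $3\epsilon\Delta_x$ such $y$.

The total is at most $6\epsilon\Delta_x$, which proves Theorem 3. ∎
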